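# HIGH ORDER NON-NEGATIVE WAVELET DENSITY ESTIMATORS WHOSE MEANS DO NOT OVERSHOOT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walter and Shen found a continuous wavelet estimator which is a density, whose mean does not overshoot the true density, and whose mean square error is $O(N^{-4/5})$ for $f\in H^3$. In this paper we keep these properties and remove the restriction to second order accuracy. For densities on $\mathbb R^d$ of any Hölder smoothness $s>2$, the mean square error is $O(N^{-2s/(2s+d)})$ at each non-critical point and after integration over a cube. It is $O(N^{-4/(4+d)})$ uniformly on bounded sets, and no estimator whose mean never overshoots can do better at a unique non-degenerate maximum. We also find the minimax $L^p$ rate of such estimators on a cube, for $s>2$ and $2\le p<\infty$. It equals the unrestricted rate exactly when $(s-2)(p-2)\le d+4$.

*Key words and phrases.* density estimation, non-negative wavelet, Gibbs' phenomenon, maximum principle.

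## 1. Introduction.

Let $X_1,\dots,X_N$ be independent observations from an unknown density $f$. If their empiric distribution is smoothed with a positive kernel, the result is again a density. A wavelet version of this procedure is due to Walter and Shen [W-S]. For a continuous orthogonal scaling function $\varphi$ of compact support, they showed that

$$\rho(x)=\frac{1-r}{1+r}\sum_{k}r^{|k|}\varphi(x-k)\tag{1}$$

is non-negative when $r<1$ is close to 1. The linear estimator built from $\rho$ at scale $2^{-m}$ has three properties [W-S, Proposition 2.4 and Theorem 2.6]:

a. It is a continuous density in the multiresolution space $V_m$.

b. Its mean does not overshoot, that is,

$$E_f\hat f(x)\le\sup f\quad\text{for all }x\text{ and all densities }f.\tag{2}$$

Asymptotically the mean also respects the local upper and lower bounds of $f$, which rules out Gibbs' phenomenon.

c. For $f\in H^3$, $\varphi\in C^2$ and suitable $m$, its mean square error (MSE) is $O(N^{-4/5})$, uniformly on bounded sets.

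Other positive linear wavelet methods are studied in [D-P] and [C-S-vS]. Like all positive kernels, they are at best of second order.

Projection and threshold estimators converge faster [D-J-K-P], [H-K-P]. An estimator which takes negative values can be corrected to a density with no increase in integrated square error [G], [G-H-U]. Densities with high order rates also result from estimating $\sqrt f$ [A-G-P] or from varying the bandwidth [G-S]. Thus non-negativity is no obstacle to fast convergence. But two difficulties remain:

1. These methods do not secure property b.
2. Property b is a real obstacle. We shall see that any estimator with MSE $o(N^{-4/5})$ at the mode of a normal density violates (2).

We show that the obstacle is confined to the critical points of $f$. Theorem 2.5 turns an arbitrary pilot estimator into one with properties a and b, and bounds its risk by that of the pilot when $f$ is bounded or smooth. For $f\in H^3$, a single estimator then has a, b and c together. It also has MSE $O(N^{-5/6}\log^2N)$ wherever $f'\ne0$, and integrated MSE $O(N^{-6/7})$ on bounded intervals. Section 3 gives these rates and their analogues for every Hölder order $s>2$. Section 4 gives the lower bounds.

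Several ideas are borrowed. Limiting a high order correction so as to preserve mass and local bounds is standard for conservation laws [Z-S], and so is a loss of accuracy at extrema [O-C]. There the bounds are known, whereas here they must be inferred from the sample. We infer them by one-sided confidence statements, in the spirit of [Do], [D-W] and [R-K]. The shift in Step 1 below is that of [G] and [G-H-U].

## 2. Limited wavelet estimators.

We work in $\mathbb R^d$ with the maximum norm $|x|$. Suprema and infima of functions are essential ones, and $[y]_a^b=\min(\max(y,a),b)$. The class $\mathcal C^s(B)$ consists of the densities whose Hölder norm of order $s$ is at most $B$.

Let $\rho$ be continuous, with $0\le\rho(x)\le Ce^{-c|x|}$ and $\sum_{k\in\mathbb Z^d}\rho(x-k)=1$. Tensor products of (1) or of continuous B-splines qualify. The kernel

$$K_m(x,y)=2^{md}\sum_k\rho(2^mx-k)\rho(2^my-k)$$

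is symmetric and satisfies

$$\int K_m(x,y)\,dy=1,\qquad 0\le K_m(x,y)\le C2^{md}e^{-c2^m|x-y|}.\tag{3}$$

We also write $K_m$ for the integral operator.

Set aside two subsamples, each of size $n\ge3$, and put

$$\ell=\log n,\quad \Lambda=e^{\sqrt\ell},\quad \epsilon=\ell/\sqrt n,\quad \zeta=4(n+2)e^{-\ell^2/16},$$
$$h=n^{-1/(4+d)},\quad T=\Lambda h^d,\quad\theta=\Lambda h^2.$$

Then $(nh^d)^{-1/2}=h^2$ and $\Lambda=n^{o(1)}$. Every positive power of $\Lambda$ outgrows every power of $\ell$, and $\zeta$ decays faster than every power of $1/n$.

The other $N-2n$ observations supply an arbitrary jointly measurable *pilot* estimator $q$. We truncate it so that $0\le q\le\ell$, which does not increase its error when $f\le\ell$.

Choose a window width $\eta\in[1/\ell,1]$. With $\chi(x)=(1-|x|)_+$ and $J=2d+8$, let

$$\omega_k(x)=\frac{\chi(x/\eta-k)^J}{\sum_{i\in\mathbb Z^d}\chi(x/\eta-i)^J}.$$

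These functions sum to 1, each has integral $W=\eta^d$, and $\omega_k^{1/J}$ has Lipschitz constant $C/\eta$. Give each observation $X_i$ of the two subsamples an independent random label, equal to $k$ with probability $\omega_k(X_i)$.

### 2.1. A construction in one cell.

Until Section 2.3 we fix $q$ and $k$, and drop the index $k$. Expectations are conditional on $q$, and statements about $x$ hold for almost all $x$ in the cube $Q=\{\omega>0\}$. Let $d\nu=\omega\,dx$ and $P(A)=\int_Af\,d\nu$. Let $P_n(A)$ and $P_n'(A)$ be the fractions of the two subsamples which have label $k$ and lie in $A$. Put

$$\mu=P(Q)/W,\quad \hat\mu=P_n(Q)/W,\quad f_0=f-\mu,\quad q_0=q-W^{-1}\!\int q\,d\nu.$$

Both $\mu$ and $\hat\mu$ are at most $\ell^d$. We seek a correction to $\hat\mu$ which is close to $q_0$ and whose mean lies in $[-\beta,\alpha]$, where $\alpha=\sup_Qf_0$ and $\beta=\sup_Q(-f_0)$.

Rank the points of $Q$ by the pilot, breaking ties with the first coordinate:

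$$\tau(x)=\nu\{y:q(y)>q(x)\}+\nu\{y:q(y)=q(x),\ y_1<x_1\}.$$

The set $A_t=\{x\in Q:\tau(x)\le t\}$ has $\nu$-measure $t$ for $0\le t\le W$, and $q_0=q^*\circ\tau$ with $q^*$ non-increasing. Write $A_t^c=Q\setminus A_t$, $\langle t\rangle=\min(t,W-t)$ and $\sigma(x)=\langle\tau(x)\rangle$.

Let $\mathcal G$ be the event that $|\sqrt{P_n(A)}-\sqrt{P(A)}|\le\epsilon/2$ for all the sets $A=A_t,A_t^c$. Define $\mathcal G'$ in the same way from $P_n'$. Call a configuration of $j$ points in $Q$ *flat* if its counts satisfy $|\sqrt{\#A}-\sqrt{j\nu(A)/W}|\le\ell/2$ for all these sets.

We assume that $n\ge n_0(d)$, with $n_0$ large. For smaller $n$ the output of the construction is simply $g=\hat\mu$.

**Lemma 2.1.** *Each of $\mathcal G$ and $\mathcal G'$ has probability at least $1-\zeta$. So has the event that $j\le n$ independent points with law $\nu/W$ are flat.*

*Proof.* The Kullback divergence dominates the squared Hellinger distance. Hence, by Chernoff's bound, a binomial variable $Y$ satisfies $|\sqrt Y-\sqrt{EY}|\le\ell/4$ except with probability $2e^{-\ell^2/16}$. From each of the two nested families choose at most $n+2$ sets, including the extreme ones, whose successive expected counts differ by at most 1. Apply the bound to these sets. Monotonicity and $1\le\ell/4$ take care of the others. ∎

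**Step 1: clipping.** The function

$$D(t)=\int_{A_t}f_0\,d\nu=(1-t/W)P(A_t)-(t/W)P(A_t^c)$$

is at most $\min(\alpha t,\beta(W-t))$. On $\mathcal G$ it is at least

$$\underline D(t)=(1-t/W)\big(\sqrt{P_n(A_t)}-\epsilon\big)_+^2-(t/W)\big(\sqrt{P_n(A_t^c)}+\epsilon\big)^2.$$

Define

$$a=\sup_{0<t<W}\frac{\underline D(t)_+}{t},\qquad b=\sup_{0<t<W}\frac{\underline D(t)_+}{W-t},\qquad v=[q-c_*]_{-b}^{a},$$

where $c_*$ is the least number in $[0,\ell]$ for which $\int v\,d\nu=0$. It exists by continuity. We always have $|v|\le\ell$ and $v\ge-b\ge-\hat\mu$, and

$$-\beta\le v\le\alpha\quad\text{on }\mathcal G.\tag{4}$$

**Step 2: restoring the peaks.** The confidence bounds cost a logarithm at extrema, which we recover with the second subsample. Call $x$ *active* if

$$\int|v|\,d\nu\ge1/\Lambda,\qquad\sigma(x)\le T,\qquad\omega(x)\ge1/\Lambda.$$

An active point is *upper* if $\tau(x)\le T$, and *lower* otherwise. At an upper point, monotonicity gives $1/(2\Lambda)\le\int v_+d\nu\le\ell T+v(x)_+$, so $v(x)\ge\theta$. Similarly $v(x)\le-\theta$ at a lower point.

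Let $c_0=2^{-J-1}$ and $t(x)=\max(\sigma(x),c_0\omega(x)h^d)$. Take $A(x)=A_{t(x)}$ at upper points and $A(x)=A^c_{W-t(x)}$ at lower points. Put

$$Z(x)=\frac{P_n'(A(x))}{t(x)}-\frac{P_n'(Q)}{W}.$$

Its mean $z(x)$ is the $\nu$-average of $f_0$ over $A(x)$, so $-\beta\le z\le\alpha$. Define

$$u=\begin{cases}[\min(q_0,Z)]_{v-\theta}^{v+\theta}&\text{at upper points,}\\ [\max(q_0,Z,-\hat\mu)]_{v-\theta}^{v+\theta}&\text{at lower points,}\\ v&\text{elsewhere.}\end{cases}$$

**Step 3: balancing.** Multiply whichever of $u_+,u_-$ has the larger integral by the constant which makes the two integrals equal. Call the resulting function $\bar u$. If $u\ne v$, then $|\int u\,d\nu|\le2T\theta$ and the larger integral is at least $1/(4\Lambda)$. Thus in all cases

$$\int\bar u\,d\nu=0,\quad \bar u\ge-\hat\mu,\quad|\bar u|\le|u|\le2\ell,\quad|\bar u-u|\le16\ell\Lambda T\theta\le n^{-1/2}.$$

**Step 4: centering.** The mean of the correction must vanish exactly when $f$ is constant on $Q$. Redraw the positions of the points of the first subsample with label $k$, independently from $\nu/W$, and keep everything else fixed. Let $\bar u^\circ$ be the result of Steps 1–3 for these data, and let $\kappa$ be its average over the redrawing. This is a statistic. The output is

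$$g=\hat\mu+(1-1/n)(\bar u-\kappa).$$

Suppose the points of the first subsample with label $k$ consist of a flat configuration of $j$ points and at most one more. Then $|\sqrt{P_n(A)}-\sqrt{j\nu(A)/(nW)}|\le\epsilon$ for $A=A_t,A_t^c$. This gives $\underline D\le0$, hence $v=0$ and $\bar u=0$. By Lemma 2.1, therefore,

$$|\kappa|\le2\ell\zeta,\qquad|g-\hat\mu-u|\le2n^{-1/2},\qquad |g|\le C\ell^d.\tag{5}$$

**Proposition 2.2.** *For every density $f$ and every pilot,*

$$g\ge0,\qquad\int g\,d\nu=P_n(Q),\qquad\inf_Qf\le Eg(x)\le\sup_Qf.$$

*Proof.* The case $g=\hat\mu$ is clear, so let $n\ge n_0$. If $P_n(Q)=0$, then $g=0$. Otherwise $\hat\mu\ge1/n$, and $g\ge\hat\mu/n-2\ell\zeta\ge0$. Both $\bar u$ and $\kappa$ have integral zero. It remains to prove

$$-\beta\le(1-1/n)E(\bar u-\kappa)\le\alpha.\tag{6}$$

Let $\delta=\frac12\int|f_0|\,d\nu$. Since $W\le1$, we have $\min(\alpha,\beta)\ge\delta$.

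*Suppose $\delta\le n^{-3}$.* Couple the actual and redrawn observations, independently for each index, so that the labels agree and the positions differ with probability $\delta$. Two or more pairs differ with probability at most $n^2\delta^2$. If only the $i$th pair differs, then $\bar u=\bar u^\circ=0$ unless the other redrawn points fail to be flat. That event is independent of the $i$th pair and has probability at most $\zeta$. Hence

$$|E(\bar u-\kappa)|=|E(\bar u-\bar u^\circ)|\le4\ell(n\delta\zeta+n^2\delta^2)\le\delta,$$

which gives (6).

*Suppose $\delta>n^{-3}$.* We claim that, with $C$ independent of $f$,

$$Eu_+\le\alpha+Cn\zeta,\qquad Eu_-\le\beta+Cn\zeta.\tag{7}$$

Since $|u|\le2\ell$, we may condition on a first subsample in $\mathcal G$. At inactive points (4) suffices. At an active point $t=t(x)\ge c_0h^d/\Lambda$, so $|Z|,|z|\le n$. Also, on $\mathcal G'$,

$$|Z-z|\le2\epsilon\sqrt{(z+\mu)/t}+\epsilon^2/t+3\epsilon/W\le\theta\max(1,z/(2\ell)).\tag{8}$$

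By (4), upper and lower points satisfy, respectively,

$$0\le u\le\max(Z,v-\theta)\le\alpha+\max(Z-z,-\theta),$$
$$0\le-u\le\max(-Z,-v-\theta)\le\beta+\max(z-Z,-\theta).$$

If $z\le2\ell$, the last maxima equal $\pm(Z-z)$ on $\mathcal G'$, so their means are at most $Cn\zeta$. If $z>2\ell$, an upper point has $u\le2\ell<\alpha$. A lower point then has $Z\ge0$ on $\mathcal G'$ by (8), so that $u=v+\theta\ge-\beta$. This proves (7).

Now $\bar u_\pm\le u_\pm$ and $|\kappa|\le2\ell\zeta$. The factor $1-1/n$ leaves a margin of at least $n^{-4}$ on each side, which exceeds $Cn\zeta+2\ell\zeta$. Thus (6) holds. ∎

### 2.2. The error in one cell.

Let $\Delta=q_0-f_0$ and

$$M(t)=\frac1t\sup_{\nu(A)=t}\int_A|\Delta|\,d\nu,\qquad\Pi(x)=|\Delta(x)|+M(\sigma(x)).$$

Then $M$ is non-increasing, while $tM(t)$ is concave and non-decreasing. Norms in this subsection refer to $\nu$. Hardy's inequality, $\int_0^WM^p\,dt\le(p/(p-1))^p\|\Delta\|_p^p$, gives

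$$\|\Pi\|_p\le C_p\|q-f\|_p,\qquad1<p\le\infty,\tag{9}$$

the case $p=\infty$ being immediate.

Call $(t,\gamma)$ *admissible* at $x$ if $0<t\le W/2$ and

$$\max\{q_0(x)-q^*(t),\ q^*(W-t)-q_0(x)\}\le\gamma+|\Delta(x)|+M(t).\tag{10}$$

The pair $(\sigma(x),0)$ is admissible. So is any pair with $t>0$ and $\gamma\in\mathbb R$ for which

$$\nu\{f\ge f(x)-\gamma\}\ge2t\quad\text{and}\quad\nu\{f\le f(x)+\gamma\}\ge2t.\tag{11}$$

Indeed, the first set has a subset of measure $t$ outside $A_t$. Averaging over that subset gives $f_0(x)-\gamma\le q^*(t)+M(t)$. The other half of (10) is symmetric.

**Lemma 2.3.** *Let $f\le B$. On $\mathcal G$, with $C=C(B)$,*

(i) $\|v-f_0\|_2^2\le\|\Delta\|_2^2+C\ell^3/n$;

(ii) $\|v-f_0\|_1\le3\|\Delta\|_1+C\epsilon$;

(iii) *if $(t,\gamma)$ is admissible at $x$ and $\gamma\ge0$, then*
$$|v(x)-f_0(x)|\le2|\Delta(x)|+2M(t)+\gamma+C\epsilon t^{-1/2}.$$

*Proof.* On $\mathcal G$ we have $D-\underline D\le8\epsilon\sqrt{B\langle t\rangle}+4\epsilon^2$. Also $D\le B\langle t\rangle$. Using the first bound when $B\langle t\rangle\ge\epsilon^2$ and the second throughout, we get

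$$D(t)-\underline D(t)_+\le\pi(t):=\min\big(B\langle t\rangle,\,12\epsilon\sqrt{B\langle t\rangle}\big).$$

The function $\pi$ is concave and vanishes at $0$ and $W$. Direct integration gives $\int(\pi')^2dt\le C\ell^3/n$.

Put $e=q_0-v$, so that $v-f_0=\Delta-e$. This $e$ has integral zero and is a non-decreasing 1-Lipschitz function of $q_0$. Thus $e=e^*\circ\tau$, where $e^*$ is the same function of $q^*$.

Let $t_1=\nu\{q-c_*>a\}$ and $t_2=W-\nu\{q-c_*<-b\}$. Then $e^*$ is constant on $(t_1,t_2)$. The integral $\int_{A_t}v\,d\nu$ equals $at$ for $0<t\le t_1$, and $b(W-t)$ for $t_2\le t<W$. In both cases it is at least $\underline D(t)_+$. Hence

$$G(t):=\int_{A_t}(f_0-v)\,d\nu\le\pi(t),\qquad t\notin(t_1,t_2).\tag{12}$$

Since $G(0)=G(W)=0$, integration by parts yields

$$\int e(f_0-v)\,d\nu=\int G\,d(-e^*)\le\int\pi\,d(-e^*)=\int e^*\pi'\,dt.$$

Consequently

$$\|v-f_0\|_2^2=\|\Delta\|_2^2-\|e\|_2^2+2\int e(f_0-v)\,d\nu\le\|\Delta\|_2^2+\int(\pi')^2dt,$$

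which is (i).

Next let $F(t)=\int_0^te^*$. Because $\int\Delta\,d\nu=0$, (12) implies

$$F(t)\le\langle t\rangle M(\langle t\rangle)+\pi(t)$$

outside $(t_1,t_2)$. On that interval $F$ is affine and the right side is concave, so the bound holds everywhere. Now (ii) follows from $\|e\|_1=2\max F$.

For $t\le W/2$ we have $e^*(t)\le F(t)/t$ and $-e^*(W-t)\le F(W-t)/t$. Both are at most $M(t)+C\epsilon t^{-1/2}$. The Lipschitz property and (10) give

$$|e(x)|\le\gamma+|\Delta(x)|+2M(t)+C\epsilon t^{-1/2},$$

and (iii) follows. ∎

**Lemma 2.4.** *Let $f\in\mathcal C^s(B)$ with $s>2$. Let $2<p<\infty$ and $1/p<\lambda<1/2$, and put $\Psi(t)=h^2\min(1,(h^d/t)^\lambda)$. Then*

$$\omega(x)^{1-1/p}\big(E|g(x)-f(x)|^p\big)^{1/p}\le C\big(\Pi(x)+\Psi(\sigma(x))\big),$$

*where $C$ depends only on $d,s,B,p,\lambda$.*

*Proof.* We may assume that $s\le3$ and that $n$ is large. Write $w=\omega(x)$ and $\sigma=\sigma(x)$. For each fixed $c>0$,

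$$(n\max(t,h^d))^{-1/2}\le\Psi(t),\qquad\epsilon t^{-1/2}\le C\Psi(t)\ \text{ if }t\ge\Lambda^ch^d.\tag{13}$$

In particular $\Psi(\sigma)\ge(nW)^{-1/2}\ge n^{-1/2}$. Rosenthal's inequality for binomial variables gives $E|\hat\mu-\mu|^p\le C(nW)^{-p/2}$. By (5), both the event $\mathcal G^c$ and the case $w<n^{-3/2}$ contribute only $O(n^{-1/2})$. It therefore suffices to estimate $u-f_0$ on $\mathcal G$ when $w\ge n^{-3/2}$.

Let $h\le R\le\Lambda h$. Since $w^{1/J}\ge h^{3/4}$, we have $\omega\ge2^{-J}w$ on the cube of radius $R$ about $x$. The linear Taylor term of $f$ at $x$ is non-negative on half of this cube and non-positive on the other half. Let $\Gamma$ be the supremum on $Q$ of the absolute second derivatives of $f$. Then (11) holds with $t=c_0wR^d$ and $\gamma=C\Gamma R^2$. Hence the pair

$$t=\max(\sigma,c_0wR^d),\qquad\gamma=C\Gamma R^2\mathbf 1\{\sigma<R^d\}\tag{14}$$

is admissible, and Lemma 2.3(iii) gives

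$$|v-f_0|\le2\Pi+C\Gamma R^2\mathbf 1\{\sigma<R^d\}+C\epsilon\big(w\max(\sigma,R^d)\big)^{-1/2}.\tag{15}$$

Taking $R=h$, we find

$$|v-f_0|\le2\Pi+C\ell w^{-1/2}\Psi(\sigma).\tag{16}$$

We must remove the factor $\ell$. There are four cases, and in the first three $u(x)=v(x)$.

*Case 1: $\sigma>T$.* Use (15) with $R=h$, and the second part of (13).

*Case 2: $w<1/\Lambda$.* Use (16) and $\ell w^{1/2-1/p}\le C$.

*Case 3: $\|v\|_1<1/\Lambda$.* If $\|\Delta\|_1\ge1/\Lambda$, then $\Pi\ge M(W)\ge1/\Lambda\ge\ell h^2$, and (16) suffices. Otherwise Lemma 2.3(ii) gives $\|f_0\|_1\le5/\Lambda$, and we show that $\Gamma$ is small.

Let $\xi=\Lambda^{-1/(s+d+J)}\le\eta$. Within distance $\xi$ of any $y\in Q$ lies a cube of side $\xi/2$ on which $\omega\ge c\xi^J$. On it, the quadratic Taylor polynomial of $f_0$ at $y$ has mean absolute value at most $C\xi^{-d-J}/\Lambda+C\xi^s\le C\xi^s$. Equivalence of norms on quadratic polynomials gives $\Gamma\le C\xi^{s-2}$. Write this as $\Gamma\le C\Lambda^{-(d+2)c_1}$, where $0<c_1<1$, and take $R=\Lambda^{c_1}h$. Then

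$$\Gamma R^2\le C\Lambda^{-dc_1}h^2\le C\Psi(R^d).$$

By (13) and (15), $|v-f_0|\le2\Pi+Cw^{-1/2}\Psi(\sigma)$.

*Case 4: $x$ is active.* Now $w\ge1/\Lambda$, so (16) gives $|v-f_0|\le2\Pi+\theta$. If $Y$ denotes the number clipped in Step 2, then

$$|u-f_0|\le\max(|Y-f_0|,\,|v-f_0|-\theta)\le|Y-f_0|+2\Pi.$$

For $R=h$, the pair (14) has $t=t(x)$ and $\gamma\le C\Psi(\sigma)$. At an upper point, (10) gives $z\ge q^*(t)-M(t)\ge f_0(x)-\gamma-3\Pi$. Since $Y=\min(q_0,Z)$,

$$|Y-f_0|\le3\Pi+\gamma+|Z-z|.$$

At a lower point the same holds with the extra term $|\hat\mu-\mu|$, because $f_0\ge-\mu$. Finally $nt\ge1$ and $t\ge c_0w\max(\sigma,h^d)$. Rosenthal's inequality and (13) thus give

$$(E|Z-z|^p)^{1/p}\le C(nt)^{-1/2}\le Cw^{-1/2}\Psi(\sigma).\qquad∎$$

### 2.3. Return to wavelets.

We now assemble the cells. Choose any $m$ with $2^m\ge n$, and set

$$\tilde f=\sum_k\omega_kg_k,\qquad\hat f=K_m\tilde f.\tag{17}$$

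Expectations now include the pilot. Let $I$ be a fixed cube, and $I^+$ the set of points within distance 3 of it.

**Theorem 2.5.** *For every pilot $q$, the estimator (17) has the following properties.*

(i) *It is a continuous density, and a convex combination of the functions $2^{md}\rho(2^mx-k)$. It satisfies (2). For every density $f$ and every $x$,*

$$\inf_{|y-x|\le3\eta}f(y)-\varepsilon_n\le E\hat f(x)\le\sup_{|y-x|\le3\eta}f(y)+\varepsilon_n,\tag{18}$$

*where $\varepsilon_n=C(d,\rho)e^{-\sqrt n}$. If the support of $\rho$ has diameter at most $2^m\eta$, then (18) holds with $\varepsilon_n=0$.*

(ii) *If $f\le B$, then*

$$\big(E\|\hat f-f\|^2_{L^2(I)}\big)^{1/2}\le\big(E\|q-f\|^2_{L^2(I^+)}\big)^{1/2}+\|K_mf-f\|_{L^2(I)}+C\Lambda^2n^{-1/2}.$$

*Moreover, with probability tending to one, $\hat f$ itself obeys the bounds (18) throughout $I$, with $3\theta$ in place of $\varepsilon_n$.*

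(iii) *If $f\in\mathcal C^s(B)$ with $s>2$, and $2<p<\infty$, then*

$$\sup_{x\in I}E|\hat f(x)-f(x)|^2\le C\,E\|q-f\|^2_{L^\infty(I^+)}+Cn^{-4/(4+d)},$$
$$E\|\hat f-f\|^p_{L^p(I)}\le C\,E\|q-f\|^p_{L^p(I^+)}+C\eta^{-d}n^{-(2p+d)/(4+d)}.$$

(iv) *If $f$ is as in (iii), $x\in I$ and $|\nabla f(x)|\ge\gamma_0>0$, then*

$$E|\hat f(x)-f(x)|^2\le C\sup_{y\in I^+}E|q(y)-f(y)|^2+C\ell^{d+2}/n.$$

*The constants depend only on $d,\rho,I,B$ and, where these occur, on $s,p,\gamma_0$.*

*Proof.* (i) By Proposition 2.2, $\tilde f$ is a density, and $E\tilde f(y)$ lies between the bounds of $f$ within distance $2\eta$ of $y$. Since $E\hat f=K_mE\tilde f$, the first two sentences follow from the definition of $K_m$ and (3).

For (18), split the integral at $|y-x|=\eta$. As $E\tilde f$ is a density, the upper bound is exceeded by at most $\sup_{|y-x|>\eta}K_m(x,y)$. The infimum in (18) is at most $\ell^d$, so the lower bound is missed by at most $\ell^d\int_{|y-x|>\eta}K_m(x,y)\,dy$. Both quantities are $O(e^{-\sqrt n})$ by (3), and both vanish under the support condition.

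In the remaining parts we may assume $n$ large. Write

$$\hat f-f=K_m(\tilde f-f)+(K_mf-f).$$

Jensen's inequality gives $|K_m(\tilde f-f)|^p\le K_m|\tilde f-f|^p$, and (5) gives $|\tilde f-f|\le C\ell^d$. By (3), points at a fixed positive distance contribute an exponentially small amount. In (iii) and (iv) we also have $|K_mf-f|\le C/n$. It thus suffices to bound $\tilde f-f$ within distance 1 of $I$, or, in (iv), in a fixed small neighborhood of $x$. The sums below run over the $O(\eta^{-d})$ cells meeting this set. They all lie in $I^+$.

(ii) By convexity, $|\tilde f-f|^2\le\sum\omega_k|g_k-f|^2$. In each cell,

$$\|\Delta\|_2\le\|q-f\|_2,\qquad\|u-v\|_2^2\le2T\theta^2=2\Lambda^3/n,\qquad W\,E(\hat\mu-\mu)^2\le B/n.$$

Lemma 2.3(i) and (5) now give $\|g_k-f\|_{L^2(\nu_k)}\le\|q-f\|_{L^2(\nu_k)}+S_k$, where $ES_k^2\le C\Lambda^3/n$. Apply Minkowski's inequality jointly in $k$ and the sample, and use $\sum\omega_k\le1$ and $\eta^{-d}\le C\Lambda$. This proves the risk bound.

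On $\mathcal G$ we have $|\hat\mu-\mu|\le3\epsilon/W$, so $|g-\mu-v|\le2\theta$. The events $\mathcal G$ hold in all the cells concerned with probability $1-O(\ell^d\zeta)$. The last assertion follows from (4) and the argument for (18).

(iii) At most $2^d$ cells contain a given point, so $|\tilde f-f|^p\le C\sum\omega_k^p|g_k-f|^p$. Since $\lambda p>1$,

$$\int\Psi(\sigma)^pd\nu\le Ch^{2p+d}.$$

Raise the inequality of Lemma 2.4 to the power $p$, integrate with respect to $\nu_k$, use (9), and sum over $k$. This gives the second bound. The first follows from Lemma 2.4 with $p=3$, applied conditionally on $q$, together with $\Psi\le h^2$ and the case $p=\infty$ of (9).

(iv) Let $y$ be any point with $|\nabla f(y)|\ge\gamma_0/2$, and consider a cell in which it has weight $w>0$. Put $R=c\eta w^{1/J}$ with $c$ small. On the cube of radius $R$ about $y$ we have $\omega\ge2^{-J}w$. By Taylor's formula, $f\ge f(y)+c'R$ on a fixed fraction of this cube, and $f\le f(y)-c'R$ on another. So (11) holds at $y$ with $\gamma=-c'R$ and $t=c''Ww^2$. In particular $(t,0)$ is admissible.

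If $y$ is active, then $t>T\ge\sigma(y)$ and $c'R\ge\theta$. The left side of (10) is then non-negative, whence $|u-v|\le\theta\le|\Delta(y)|+M(t)$. Active or not, Lemma 2.3(iii) and $M(t)\le t^{-1/2}\|\Delta\|_2$ give, on $\mathcal G$,

$$w\,|u(y)-f_0(y)|\le3|\Delta(y)|+CW^{-1/2}(\|\Delta\|_2+\epsilon).$$

Both $E\Delta(y)^2$ and $W^{-1}E\|\Delta\|_2^2$ are at most $4\sup_{I^+}E|q-f|^2$. Square, take expectations, and use (5) and $E(\hat\mu-\mu)^2\le B/(nW)$. Summing over the cells containing $y$ completes the proof. ∎

The random labels can be averaged out. This preserves (i) and, by Jensen's inequality, all the risk bounds. With $\rho$ as in (1) and $\eta=1/\log n$, part (i) gives properties a and b of the introduction. The results on accuracy are asymptotic, and we have not tried to make $n_0$ or the constants practical.

## 3. Examples.

Let $q_j$ be the projection estimator at level $j$, for a compactly supported orthogonal scaling function of sufficient regularity, computed from a number of observations of order $N$. We use the following standard bounds (see [H-K-P-T]). Suppose $f\in\mathcal C^s(B)$ and $2^{jd}\le N^c$ with $c<1$. Then, uniformly in $x$ and for fixed $p\ge2$,

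$$|Eq_j-f|\le C2^{-js},\qquad E|q_j-Eq_j|^p\le C(2^{jd}/N)^{p/2}.$$

For each $c'>0$, Bernstein's inequality for the coefficients gives

$$\|q_j-Eq_j\|_{L^\infty(I^+)}\le c'(2^{jd}/N)^{1/2}\log N,$$

except with probability smaller than every power of $1/N$. On the line, a density in $H^3$ is Hölder of order $5/2$ and satisfies $\|Eq_j-f\|_{L^2}\le C2^{-3j}$.

**Example 3.1.** *Hölder densities of any order $s>2$.* Take $n=\lfloor N/3\rfloor$ and $q=q_j$ with $2^j\asymp N^{1/(2s+d)}$. The mean squared uniform error of $q$ on $I^+$ is $o(N^{-4/(4+d)})$. By Theorem 2.5, the MSE of $\hat f$ is $O(N^{-4/(4+d)})$ uniformly on bounded sets. It is $O(N^{-2s/(2s+d)})$ at each non-critical point, and also after integration over a cube.

**Example 3.2.** *The class $H^3(\mathbb R)$ of Walter and Shen.* Take $n=\lfloor N/3\rfloor$, $2^i\asymp N^{1/7}$, $2^j\asymp N^{1/6}$ and $\delta=N^{-5/12}\log N$. Let

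$$q=[q_i]_{q_j-\delta}^{q_j+\delta}.$$

Outside an event of negligible probability, $|q_j-f|\le\delta$ on $I^+$, and then $|q-f|\le\min(|q_i-f|,2\delta)$ there. With $\eta=1/\log n$, one estimator therefore has properties a and b and satisfies

$$MSE=O(N^{-4/5})\ \text{ uniformly on bounded sets},$$
$$MSE=O(N^{-5/6}\log^2N)\ \text{ wherever }f'\ne0,\qquad\int_IMSE=O(N^{-6/7}).$$

If the integrated rate is not wanted, the choice $q=q_j$ removes the logarithm.

**Example 3.3.** *Densities with jumps.* Let $f$ be bounded, with $\|f(\cdot+y)-f\|_{L^2}\le C|y|^{1/2}$. This includes all densities of bounded variation on the line. By (3), $\|K_mf-f\|_{L^2}=O(n^{-1/2})$. Take $n=\lfloor N/\log N\rfloor$. Suppose the pilot method has integrated MSE at most $(A+o(1))N^{-\gamma}$ on $I^+$, where $0<\gamma<1$. By Theorem 2.5(ii), $\hat f$ has the same bound on $I$, with the same $A$. Thus such bounds for adaptive threshold estimators carry over to an estimator with properties a and b.

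## 4. Peaks.

We now show that the slower terms in Theorem 2.5(iii) are forced by (2). The estimators here may be non-linear or randomized. The argument is a change of measure of the kind used in constrained risk inequalities [B-L].

**Theorem 4.1.** *Let $f$ be a $C^2$ density such that $f(x_0)-f(x)\ge c_2\min(|x-x_0|^2,1)$ for all $x$, where $c_2>0$. There is a $c>0$ such that, for all large $N$, every estimator satisfying (2) has*

$$E_f|\hat f(x)-f(x)|^2\ge cN^{-4/(4+d)}\quad\text{whenever }|x-x_0|\le cN^{-1/(4+d)}.$$

*Proof.* Let $\delta=N^{-2/(4+d)}$, $f_1=\min(f,f(x_0)-\delta)$ and $f_2=f_1/\int f_1$. The difference $f-f_1$ lies in $[0,\delta]$. It vanishes off a set of volume $O(\delta^{d/2})$ on which $f\ge f(x_0)/2$. Hence $\int f_1=1-O(\delta^{1+d/2})$, and for large $N$

$$\sup f_2\le f(x_0)-\tfrac34\delta,\qquad\int_{\{f>0\}}\frac{(f_2-f)^2}{f}\le C\delta^{2+d/2}=\frac CN.$$

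If $|x-x_0|\le c\sqrt\delta$, then $f(x)\ge f(x_0)-\delta/4$. Apply (2) to $f_2$, and then the Cauchy–Schwarz inequality to the likelihood ratio:

$$\delta/2\le E_{f_2}\big(f(x)-\hat f(x)\big)\le(1+C/N)^{N/2}\big(E_f|\hat f(x)-f(x)|^2\big)^{1/2}.\qquad∎$$

This bound holds at each individual such $f$, however smooth. So the uniform rate in Examples 3.1 and 3.2 cannot be improved while (2) is kept.

**Theorem 4.2.** *Let $s>2$ and $2\le p<\infty$, let $I$ be a cube, and let $B$ be sufficiently large. Then*

$$\inf_{\hat f}\sup_{f\in\mathcal C^s(B)}\big(E\|\hat f-f\|_{L^p(I)}^p\big)^{1/p}\asymp\max\Big(N^{-\frac{s}{2s+d}},\ N^{-\frac{2+d/p}{4+d}}\Big),$$

*where the infimum is over all estimators satisfying (2). The estimator of Example 3.1 attains this rate for any fixed $\eta\in(0,1]$. The rate equals the unrestricted minimax rate $N^{-s/(2s+d)}$ if and only if*

$$(s-2)(p-2)\le d+4.$$

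*Proof.* The upper bound follows from Theorem 2.5, by part (ii) for $p=2$ and part (iii) for $p>2$.

For the lower bounds, take a standard normal density centered at the center of $I$. Integrating Theorem 4.1 over a cube of radius $cN^{-1/(4+d)}$, with Jensen's inequality, gives the second term.

The first term is the classical bound for all estimators. Let $\delta=N^{-1/(2s+d)}$. Add to the normal density about $\delta^{-d}$ disjoint smooth bumps in $I$, each of integral zero, width $\delta$, height $c\delta^s$ and arbitrary sign. Two such densities which differ in one sign have $\chi^2$-divergence $O(1/N)$. Assouad's lemma [T, Section 2.7] then gives an $L^2(I)$ risk of at least $c\delta^s$, and hence the same order in $L^p(I)$. The projection estimator attains this order, so it is the unrestricted rate.

Finally, the first term is the larger exactly when $sp(4+d)\le(2s+d)(2p+d)$. This rearranges to the stated condition. ∎
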